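# The Limits of Minimum Average Cost Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagano, Kawahara and Iwata showed that a nonnegative submodular clustering cost divided by $|\mathcal P|-\beta$ can be minimized in polynomial time. We determine how far this denominator can be generalized in the value oracle model. Let the denominator be a fixed continuous nondecreasing function $\Phi$ of the normalized number of clusters. The best approximation ratio attainable with subexponentially many queries is exactly the supremum of the ratio of $\Phi$ to its convex envelope, and the principal sequence of partitions attains it. In particular, exact minimization is tractable if and only if $\Phi$ is convex. We also find the exact asymptotic thresholds for monotone and for symmetric costs, provided that $\Phi$ is positive or is convex near its last zero. One list of $n$ partitions, computed without knowledge of $\Phi$, attains all three thresholds. Finally, for general submodular costs and an arbitrary nondecreasing denominator, we determine the best polynomial time ratio within a factor $O(\log n/\log\log n)$.

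## 1 Introduction

Let $V$ be a set of $n\ge2$ data points. Let $f:2^V\to\mathbb R_+$ satisfy $f(\emptyset)=0$ and be *submodular*, meaning that $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. A partition $\mathcal P$ of $V$ has cost $f[\mathcal P]=\sum_{S\in\mathcal P}f(S)$. Two subclasses are common in clustering. Entropy functions are *monotone*, that is, nondecreasing under inclusion. Cut functions are *symmetric*, that is, $f(S)=f(V\setminus S)$.

Finding a cheapest partition into $k$ clusters is NP-hard. Nagano, Kawahara and Iwata [6] let the data choose $k$ by minimizing $f[\mathcal P]/(|\mathcal P|-\beta)$ over $|\mathcal P|>\beta$. They solved this minimum average cost (MAC) problem for all $\beta$ at once. Their denominator gives every additional cluster the same reward. A user may prefer a reward that diminishes, or one that stops at some number of clusters. We ask which rewards remain tractable, and how much must be lost for the others.

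We first consider denominators $\Phi\bigl((|\mathcal P|-1)/(n-1)\bigr)$, where $\Phi$ is fixed, continuous and nondecreasing, and $f$ is given by a value oracle. For each of the classes of general, monotone and symmetric submodular functions, we define a number $\kappa(\Phi)$ by a finite-dimensional formula. We prove that every constant ratio below $\kappa(\Phi)$ requires $2^{\Omega(n)}$ queries. We then show that the algorithm of [6], followed by $O(n^2)$ evaluations of $f$, attains $\kappa(\Phi)$. For the two subclasses this last statement is asymptotic and needs a regularity condition, which all piecewise linear $\Phi$ satisfy. We also treat denominators that depend arbitrarily on $n$, where the ratio may be unbounded.

The closest earlier results concern a prescribed number $k$ of clusters. The partitions computed in [6] form Narayanan's principal sequence [7]. Narayanan, Roy and Patkar [8] interpolated between its members by splitting off the cheapest pieces. Chandrasekaran and Wang [1] proved that this gives ratio $4/3$ for monotone and $2$ for symmetric costs, matching the oracle lower bounds of Santiago [9]. For general costs, greedy splitting gives ratio $k-1$ [11]. Trying all $k$ therefore gives ratios $4/3$, $2$ and $n-1$ for every denominator. To our knowledge, the dependence of the optimal ratio on the denominator has not been determined before. Our algorithm extends the interpolation of [8] by a second index. Our lower bounds follow the method of hiding a random set, as developed in [3, 4, 10] and applied to partitions in [9].

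Section 2 defines the problem and the thresholds. Section 3 gives the algorithm and the main theorem, whose lower bound is proved in Section 4. Section 5 works out an example and treats arbitrary denominators, and Section 6 lists what remains open.

## 2 Generalized Average Cost Clustering

### 2.1 Definition

For a nondecreasing $\varphi:\{1,\dots,n\}\to\mathbb R_+$ with $\varphi(n)>0$, consider the problem

$$\min\{f[\mathcal P]/\varphi(|\mathcal P|):\ \mathcal P\text{ is a partition of }V,\ \varphi(|\mathcal P|)>0\}.\tag{1}$$

The MAC problem is the case $\varphi(k)=(k-\beta)_+$, where $y_+=\max\{y,0\}$. By submodularity, merging clusters never raises the cost. Hence the assumption that $\varphi$ is nondecreasing loses nothing.

An algorithm, possibly randomized, has *ratio* $\rho\ge1$ on a class if, for every $f$ in the class, it returns with probability at least $1/2$ a feasible partition whose objective value is at most $\rho$ times the optimum. All our algorithms are deterministic.

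A *profile* is a continuous nondecreasing function $\Phi:[0,1]\to\mathbb R_+$ with $\Phi(1)>0$. Until §5.2 we fix a profile and put

$$\varphi(k)=\Phi\Bigl(\frac{k-1}{n-1}\Bigr).$$

The profile is *regular* if there is $b\in[0,1]$ such that $\Phi(b)>0$ and $\Phi$ is convex on $[0,b]$. Positive profiles are regular with $b=0$. Convex profiles and piecewise linear profiles are regular too.

### 2.2 Structure property

Write $\mathrm{SFM}(n)$ for the time needed to minimize a submodular function. We start from a known description of the principal sequence (see also [1, §§2–3]).

**Lemma 1.** *In $O(n^2\,\mathrm{SFM}(n))$ time one can compute a chain of partitions, from $\{V\}$ to the singletons, in which each member arises by splitting one cluster of its predecessor. If $\mathcal P_s,\mathcal P_t$ are consecutive members with $s<t$ clusters, and $\mathcal Q$ has $(1-\theta)s+\theta t$ clusters with $\theta\in[0,1]$, then*

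$$f[\mathcal Q]\ge(1-\theta)f[\mathcal P_s]+\theta f[\mathcal P_t].\tag{2}$$

*Proof.* Within this time, [6, Theorem 5] finds a minimizing partition for each linear piece of $h(\lambda)=\min_{\mathcal P}\{f[\mathcal P]-\lambda|\mathcal P|\}$, $\lambda\ge0$. Add $\{V\}$, which is a minimizer at $\lambda=0$. Consecutive partitions are then minimizers at a common $\lambda$. They are nested, because a minimizer at a larger parameter refines every minimizer at a smaller one [7].

If a step splits several clusters, perform the splits one at a time. Each split changes $f[\mathcal P]-\lambda|\mathcal P|$ by a nonnegative amount, and these amounts sum to zero. So all intermediate partitions are minimizers too. Finally, (2) follows from $f[\mathcal Q]-\lambda|\mathcal Q|\ge f[\mathcal P_s]-\lambda s=f[\mathcal P_t]-\lambda t$. $\square$

Define $\kappa_{\rm gen}(\Phi)$ as the least $\kappa\ge1$ such that

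$$\Phi((1-\theta)x+\theta z)\le\kappa\,\bigl((1-\theta)\Phi(x)+\theta\Phi(z)\bigr)\qquad(0\le x<z\le1,\ 0\le\theta\le1).\tag{3}$$

This is the supremum of the ratio of $\Phi$ to its convex envelope. Here and below, a threshold is $\infty$ if no finite $\kappa$ exists.

The other two thresholds need more information about a step of the chain. A *configuration* is a tuple $(x,w,r,a)$ with

$$x\ge0,\quad w>0,\quad x+w\le1,\quad \Phi(x+w)>0,\quad r\ge0,\quad 0\le a\le1,$$

and with $r=0$ if $x=0$. It describes a step that raises the normalized number of clusters from $x$ to $x+w$. In this step, a cluster of cost $a$ is split into pieces of total cost $1$, and the other clusters cost $r$ in total. For $\theta,\sigma,\tau\in[0,1]$, put

$$\begin{aligned}
c(\theta)&=r+(1-\theta)a+\theta,\\
v_{\rm mon}(\sigma,\tau)&=\min\{r+1,\ r+a+\tau\},\\
v_{\rm sym}(\sigma,\tau)&=\min\{r+1,\ r+a+2\tau,\ 1+a+2\sigma r,\ 2\sigma r+2\tau\}.
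\end{aligned}$$

The function $c$ is the lower bound (2). The functions $v$ will turn out to be the costs that an efficient algorithm can guarantee.

For $v=v_{\rm mon}$ or $v=v_{\rm sym}$, let $\nu$ be the largest number such that

$$v(\sigma,\tau)\ge\nu\,\Phi(\sigma x+\tau w)\qquad(0\le\sigma,\tau\le1).\tag{4}$$

Define $\kappa_{\rm mon}(\Phi)$ and $\kappa_{\rm sym}(\Phi)$, respectively, as the least $\kappa\ge1$ such that

$$\nu\,\Phi(x+\theta w)\le\kappa\,c(\theta)\qquad\text{for all configurations and all }\theta\in[0,1].\tag{5}$$

Multiplying $\Phi$ by a positive constant changes none of the three thresholds.

**Proposition 2.** *We have $\kappa_{\rm mon},\kappa_{\rm sym}\le\kappa_{\rm gen}$, and all three equal $1$ if $\Phi$ is convex. If $\Phi$ is not convex, then $\kappa_{\rm mon}>1$. If in addition $\Phi$ is regular and $\Phi(0)=0$, then $\kappa_{\rm sym}>1$.*

The condition $\Phi(0)=0$ is needed, since otherwise $\{V\}$ is feasible and has cost zero for every symmetric $f$.

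*Proof.* By (4), $\nu\Phi(x)\le v(1,0)\le c(0)$ and $\nu\Phi(x+w)\le v(1,1)\le c(1)$. As $c$ is affine, (3) implies (5). This proves the first sentence.

Suppose that $\Phi$ is not convex. Choose $x<y<z$ such that $\Phi(y)$ lies strictly above the chord between $x$ and $z$. We may assume $\Phi(x)>0$. Otherwise, move $x$ to the last zero of $\Phi$, which does not raise the chord at $y$, and then slightly further. Also $\Phi(x)<\Phi(z)$. Put $w=z-x$.

*Monotone case.* Scale so that $\Phi(z)=1$, and take $r=0$ and $a=\Phi(x)$. Then $m=\max_\theta\Phi(x+\theta w)/c(\theta)>1$. For $0<\tau<1$ we have $v_{\rm mon}(1,\tau)>c(\tau)$. Hence the continuous function $\Phi(x+\tau w)/v_{\rm mon}(1,\tau)$ is less than $m$ for these $\tau$, and it equals $1$ at $\tau=0,1$. Its maximum $m'$ is therefore less than $m$. Since $\nu=1/m'$, we get $\kappa_{\rm mon}\ge m/m'>1$.

*Symmetric case.* First suppose that $\Phi(u)/u$ is not nondecreasing on $(0,1]$. Then for some $z'$ we have $m=\sup_{0<\theta\le1}\Phi(\theta z')/\theta>\Phi(z')$. Regularity and $\Phi(0)=0$ make $m$ finite. In the configuration $(0,z',0,0)$ we have $c(\theta)=\theta$ and $v_{\rm sym}=\min\{1,2\tau\}$. Thus $\Phi(\tau z')\le m'v_{\rm sym}$ with $m'=\max\{m/2,\Phi(z')\}<m$, and $\kappa_{\rm sym}\ge m/m'>1$.

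Now suppose that $\Phi(u)/u$ is nondecreasing. Scale so that $\Phi(z)-\Phi(x)=1$, and use the configuration $(x,w,r,0)$ with $r=\Phi(x)$. Since $\Phi$ is not linear on $[x,z]$, we have $\Phi(x)/x<\Phi(z)/z$, that is, $r<x/w$. Again $m=\max_\theta\Phi(x+\theta w)/c(\theta)>1$, and

$$v_{\rm sym}(\sigma,\tau)=r\min\{1,2\sigma\}+\min\{1,2\tau\}\ge\sigma r+\tau .$$

Let $u=\sigma x+\tau w$. If $u\le x$, then $\Phi(u)\le ru/x\le\sigma r+\tau\le v_{\rm sym}$. If $u=x+\theta w$ with $\theta\ge0$, then

$$\sigma r+\tau=c(\theta)+(1-\sigma)(x/w-r).$$

So $v_{\rm sym}>c(\theta)$ unless $\sigma=1$ and $\tau\in\{0,1\}$, and at those two points $\Phi(u)=v_{\rm sym}$. On the compact region $u\ge x$, the continuous function $\Phi(u)/v_{\rm sym}$ therefore has a maximum $m'\in[1,m)$. Once more $\kappa_{\rm sym}\ge m/m'>1$. $\square$

## 3 The clustering algorithm

The following algorithm uses neither $\Phi$ nor the class of $f$.

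---

**Algorithm** COARSEN

*Input:* A value oracle for $f$.

*Output:* One partition with $k$ clusters for each $k=1,\dots,n$.

**1:** Compute the chain of Lemma 1.

**2:** For each consecutive pair $\mathcal P_s,\mathcal P_t$, let $S$ be the cluster that is split. Call its $t-s+1$ parts *pieces*, and call the other $s-1$ clusters *outer*. For $0\le i\le s-1$ and $0\le j\le t-s$, form $\mathcal P_{ij}$ by keeping the $i$ cheapest outer clusters and the $j$ cheapest pieces, and merging everything else into one cluster.

**3:** For each $k$, return a cheapest partition with $k$ clusters among those formed.

---

The partition $\mathcal P_{ij}$ has $i+j+1$ clusters, and every member of the chain is among those formed. Step 2 forms fewer than $2n^2$ partitions and needs $O(n^2)$ evaluations of $f$. To solve (1), we select the best of the $n$ outputs.

**Lemma 3.** *Consider a step with $\varphi(t)>0$ whose pieces have total cost $D>0$. Associate with it the configuration*

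$$x=\frac{s-1}{n-1},\qquad w=\frac{t-s}{n-1},\qquad r=\frac{f[\mathcal P_s]-f(S)}D,\qquad a=\frac{f(S)}D .$$

*If $f$ is monotone or symmetric, then $f[\mathcal P_{ij}]\le D\,v\bigl(\frac i{s-1},\frac j{t-s}\bigr)$ for the corresponding function $v$. When $s=1$, the first argument is immaterial.*

*Proof.* Scale $f$ so that $D=1$, and call the two arguments $\sigma$ and $\tau$. The kept outer clusters have total cost $p\le\sigma r$, and the kept pieces have total cost $q\le\tau$. Let $A$ be the union of the remaining outer clusters, and let $B$ be the union of the remaining pieces. Then

$$f[\mathcal P_{ij}]=p+q+f(A\cup B)\le p+q+f(A)+f(B).$$

We always have $f(A)\le r-p$ and $f(B)\le1-q$, which gives the bound $r+1$. If $f$ is monotone, then $f(B)\le a$, which gives $r+a+q$. If $f$ is symmetric, passing to complements shows that

$$f(B)\le a+q,\qquad f(A)\le a+p,\qquad f(A\cup B)\le p+q .$$

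These give $r+a+2q$, $1+a+2p$ and $2p+2q$. $\square$

The matching lower bound is the next lemma, which we prove in Section 4.

**Lemma 4.** *Fix a profile $\Phi$, one of the three classes, and a constant $\rho$ with $1\le\rho<\kappa(\Phi)$, where $\kappa$ is the threshold of that class. Every algorithm with ratio $\rho$ on the class makes $2^{\Omega(n)}$ queries in the worst case. The implied constant depends on $\Phi$ and $\rho$.*

**Theorem 5.** *For every profile and every $n$, COARSEN has ratio $\kappa_{\rm gen}(\Phi)$, even if only the members of the chain are used. For every fixed regular profile, it has ratio $(1+o(1))\kappa_{\rm mon}(\Phi)$ on monotone functions and $(1+o(1))\kappa_{\rm sym}(\Phi)$ on symmetric functions, as $n\to\infty$.*

*Proof.* Let $\nu^*$ be the objective value found. Every partition $\mathcal P$ considered satisfies $f[\mathcal P]\ge\nu^*\varphi(|\mathcal P|)$, including those with $\varphi(|\mathcal P|)=0$. Let $\mathcal Q$ be optimal, and choose a step with $k=|\mathcal Q|=(1-\theta)s+\theta t$ and $\theta\in[0,1]$. By (2) and (3),

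$$f[\mathcal Q]\ge\nu^*\bigl((1-\theta)\varphi(s)+\theta\varphi(t)\bigr)\ge\nu^*\varphi(k)/\kappa_{\rm gen}.$$

This proves the first claim.

Now let $\Phi$ be regular, with $b$ as in the definition. Let $\omega_n$ be the largest increase of $\Phi$ over an interval of length at most $2/(n-1)$, and put $\eta_n=2\omega_n/\Phi(b)=o(1)$. For large $n$, every random variable $X\in[0,1]$ with mean $u$ and $|X-u|\le2/(n-1)$ satisfies

$$\mathbb E\,\Phi(X)\ge(1-\eta_n)\Phi(u).\tag{6}$$

Indeed, if $u+2/(n-1)\le b$, Jensen's inequality applies. Otherwise $\Phi(u)\ge\Phi(b)-\omega_n\ge\Phi(b)/2$, and $\Phi(X)\ge\Phi(u)-\omega_n$.

If $D=0$ in the chosen step, then $f[\mathcal P_t]=f[\mathcal P_s]\le f[\mathcal Q]$, so $\mathcal P_t$ is optimal. Otherwise take the configuration of Lemma 3. Given $\sigma,\tau\in[0,1]$, round $\sigma(s-1)$ and $\tau(t-s)$ randomly to adjacent integers $i$ and $j$, preserving the means. By (6), Lemma 3 and the concavity of $v$,

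$$(1-\eta_n)\,\nu^*\,\Phi(\sigma x+\tau w)\le\nu^*\,\mathbb E\,\varphi(i+j+1)\le\mathbb E f[\mathcal P_{ij}]\le D\,v(\sigma,\tau).$$

The maximality of $\nu$ in (4) gives $(1-\eta_n)\nu^*\le D\nu$. By (5) and (2),

$$(1-\eta_n)\,\nu^*\varphi(k)\le D\nu\,\Phi(x+\theta w)\le\kappa Dc(\theta)\le\kappa f[\mathcal Q].\qquad\square$$

Proposition 2, Lemma 4 and Theorem 5 together give our main result.

**Theorem 6.** *Fix a profile $\Phi$, and consider the infimum of the constant ratios attainable for (1), for all large $n$, with $2^{o(n)}$ queries.*

1. *For general submodular functions, this infimum is $\kappa_{\rm gen}(\Phi)$.*
2. *If $\Phi$ is regular, it is $\kappa_{\rm mon}(\Phi)$ for monotone functions and $\kappa_{\rm sym}(\Phi)$ for symmetric functions.*

*COARSEN attains each finite threshold asymptotically, in polynomial time. If $\Phi$ is convex, it solves (1) exactly. If $\Phi$ is not convex, some ratio $1+\varepsilon$ requires $2^{\Omega(n)}$ queries even for monotone functions, and also for symmetric functions when $\Phi$ is regular with $\Phi(0)=0$.*

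## 4 Hiding a partition

To prove Lemma 4, we turn an arbitrary configuration into an instance. The instance contains a hidden partition whose cost is close to $c(\theta)$, while the partitions that can be found are no better than (4) allows.

### 4.1 The hard functions

In the monotone and symmetric cases, (5) provides a configuration and a $\theta$ with $\nu\Phi(x+\theta w)>\rho\,c(\theta)$. In the general case, choose $x,z,\theta$ that violate (3) for $\kappa=\rho$, and scale so that $\Phi(z)=1$. The same inequality then holds with $w=z-x$, $r=0$, $a=\Phi(x)$ and $\nu=1$. In all cases, fix $\varepsilon>0$ such that

$$\nu\,\Phi(x+\theta w)>\rho\,(c(\theta)+3\varepsilon).\tag{7}$$

Set $\mu=0$ in the monotone case and $\mu=1$ in the symmetric case. In the general case, use the continuity of $\Phi$ to choose a constant $\mu\ge0$ with

$$\Phi(x+\tau w)\le a+\varepsilon+\mu\tau\qquad(0\le\tau\le1).\tag{8}$$

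For large $n$, divide $V$ into sets $O,U,W$ with $|O|=\lfloor x(n-1)\rfloor$ and $N=|U|=\lfloor w(n-1)\rfloor$. Let $R$ be a uniformly random subset of $U$ of size $\lfloor\theta(N-1)\rfloor$, and put $\theta_n=|R|/N$.

For $S\subseteq V$, let $\chi_u\in\{0,1\}$ indicate whether $u\in S$. Introduce auxiliary variables $\xi_0,\xi_1,\xi_2\in\{0,1\}$. The variable $\xi_0$ is free in the symmetric case and is fixed to $0$ in the other two. Put

$$\ell_u(\xi)=(\chi_u-\xi)_++\mu(\xi-\chi_u)_++(a+\varepsilon)|\xi-\xi_0|,$$

$$F_R(S;\xi_0,\xi_1,\xi_2)=\frac r{|O|}\sum_{u\in O}|\chi_u-\xi_0|+\frac1N\sum_{u\in R}\ell_u(\xi_1)+\frac1N\sum_{u\in U\setminus R}\ell_u(\xi_2)+\varepsilon|\xi_1-\xi_2| .$$

If $x=0$, then $r=0$ and the first term is omitted. Let $g_R(S)$ be the minimum of $F_R$ over the auxiliary variables. Let $g_0(S)$ be the minimum subject to $\xi_1=\xi_2$, which does not depend on $R$.

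It remains to deal with the padding set $W$. Fix $u_0\in U$. In the symmetric case, let $e$ be the cut function of the star that joins $u_0$ to each point of $W$ with weight $\varepsilon$. In the other cases, let $e(S)=\varepsilon$ if $S$ meets $W$, and $e(S)=0$ otherwise. Define

$$f_R=g_R+e,\qquad f_0=g_0+e.$$

**Lemma 7.** *The functions $f_R$ and $f_0$ belong to the class under consideration. For each fixed $S$,*

$$\Pr[f_R(S)\ne f_0(S)]\le\delta_n:=2\exp\bigl(-2\varepsilon^2N/(1+\mu)^2\bigr).$$

*Proof.* The function $F_R$ is a nonnegative combination of directed cut functions in the variables $\chi$ and $\xi$. Fixing, identifying and minimizing out variables all preserve submodularity. Setting all variables to zero shows that $g_R(\emptyset)=g_0(\emptyset)=0$. In the monotone case, $F_R$ is nondecreasing in each $\chi_u$. In the symmetric case, it is unchanged when all variables are complemented. The function $e$ also lies in the class, and the first claim follows.

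For $\xi_1\ne\xi_2$, the difference $\ell_u(\xi_1)-\ell_u(\xi_2)$ depends on $u$ only through $\chi_u$, and its two values differ by $1+\mu$. Therefore

$$F_R(S;\xi_0,\xi_1,\xi_2)=\theta_nF_R(S;\xi_0,\xi_1,\xi_1)+(1-\theta_n)F_R(S;\xi_0,\xi_2,\xi_2)+\varepsilon\pm\Delta,$$

where $\Delta=(1+\mu)\bigl(|S\cap R|-\theta_n|S\cap U|\bigr)/N$. If $|\Delta|\le\varepsilon$, the right side is at least $g_0(S)$, so $g_R(S)=g_0(S)$.

Hoeffding's inequality for sampling without replacement [5] says that the sum of $m$ sampled values in $[0,1]$ deviates from its mean by more than $d$ with probability at most $2\exp(-2d^2/m)$. Apply it with $m=|R|\le N$ and $d=\varepsilon N/(1+\mu)$. $\square$

### 4.2 Partitions that an algorithm can find

**Lemma 8.** *For all large $n$, every partition $\mathcal P$ of $V$ satisfies $f_0[\mathcal P]\ge\nu\,\varphi(|\mathcal P|)$.*

*Proof.* Take $n$ so large that $1/N\le\varepsilon$ and

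$$\nu\,(\varphi(k+1)-\varphi(k))\le\varepsilon\qquad(1\le k<n).\tag{9}$$

Every cluster contained in $W$ pays at least $\varepsilon$ through $e$. By (9), it is enough to prove $g_0[\mathcal P]\ge\nu\varphi(|\mathcal P|)$ for partitions $\mathcal P$ of $O\cup U$. We use the implication

$$|\mathcal P|-1\le\sigma|O|+\tau N\quad\Longrightarrow\quad\varphi(|\mathcal P|)\le\Phi(\sigma x+\tau w).\tag{10}$$

Write $u_S=|S\cap U|/N$.

*General case.* Here $g_0(S)=\min\{u_S,\ a+\varepsilon+\mu(1-u_S)\}$. If every cluster attains the first term, then $g_0[\mathcal P]=1=\Phi(x+w)$, and (10) applies with $\sigma=\tau=1$. Otherwise some cluster $S$ attains the second term. Then (10) applies with $\sigma=1$ and $\tau=1-u_S$, and (8) gives the claim.

*Monotone case.* Here $g_0[\mathcal P]=r+\sum_{S\in\mathcal P}\min\{u_S,a+\varepsilon\}$. If every cluster attains the first term, then $g_0[\mathcal P]=r+1\ge v_{\rm mon}(1,1)$. Otherwise let $\tau N+1$ be the number of clusters that meet $U$. One of them pays $a+\varepsilon$, and each of the others pays at least $1/N$. Thus $g_0[\mathcal P]\ge r+a+\tau\ge v_{\rm mon}(1,\tau)$. In both situations, (4) and (10) give the claim.

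*Symmetric case.* Consider the tree with two extra vertices $y_O$ and $y_U$. It joins $y_O$ to each point of $O$ with weight $r/|O|$, joins $y_U$ to each point of $U$ with weight $1/N$, and joins $y_O$ to $y_U$ with weight $a+\varepsilon$. Then $g_0(S)$ is the least cut value of a set obtained from $S$ by adding some of the extra vertices.

For each cluster, choose such an optimal extension with as few vertices as possible. These extensions are pairwise disjoint. Indeed, any two of them satisfy

$$\operatorname{cut}(X)+\operatorname{cut}(X')\ge\operatorname{cut}(X\setminus X')+\operatorname{cut}(X'\setminus X),$$

so $X\setminus X'$ and $X'\setminus X$ are optimal extensions as well.

Let $\sigma$ be the fraction of $O$ that lies outside the cluster receiving $y_O$. Put $\sigma=1$ if no cluster receives $y_O$ or if $O=\emptyset$. Define $\tau$ in the same way from $U$ and $y_U$. Summing the cut values gives the following costs.

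| Extra vertices received | $g_0[\mathcal P]$ |
|---|---|
| neither | $r+1$ |
| only $y_U$ | $r+a+\varepsilon+2\tau$ |
| only $y_O$ | $1+a+\varepsilon+2\sigma r$ |
| both, by the same cluster | $2\sigma r+2\tau$ |
| both, by different clusters | $2\sigma r+2\tau+2(a+\varepsilon)$ |

Each entry is at least $v_{\rm sym}(\sigma,\tau)$. At most $\sigma|O|+\tau N$ clusters receive no extra vertex. Hence (4) and (10) give the claim in the first four rows. In the last row there may be one cluster more than (10) permits, and by (9) the additional cost $2\varepsilon$ covers it. $\square$

*Proof of Lemma 4.* Let $\mathcal Q$ consist of the singletons of $O\cup R$ and the cluster $U\setminus R$, with $W$ added to the cluster of $u_0$. Use $(\xi_0,\xi_1,\xi_2)=(0,0,0)$ for the singletons and $(0,0,1)$ for $U\setminus R$. This gives

$$f_R[\mathcal Q]\le r+\theta_n+(1-\theta_n)(a+\varepsilon)+2\varepsilon\le c(\theta_n)+3\varepsilon .$$

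As $n\to\infty$, we have $\theta_n\to\theta$ and $\varphi(|\mathcal Q|)\to\Phi(x+\theta w)$. By (7), the optimum of (1) for $f_R$ is less than $\nu/\rho$ for every $R$, once $n$ is large.

Consider an algorithm that makes at most $q$ queries, and fix its random bits. Its run on $f_0$ determines at most $q$ queried sets and at most $n$ output clusters, all independent of $R$. By Lemma 7, with probability at least $1-(q+n)\delta_n$, the functions $f_R$ and $f_0$ agree on all these sets. In that event the run on $f_R$ has the same output, with the same cost. By Lemma 8, this output is infeasible or has objective value at least $\nu$, so the algorithm fails.

Averaging over the random bits, we find an $R$ for which the success probability is at most $(q+n)\delta_n$. Hence $q\ge1/(2\delta_n)-n=2^{\Omega(n)}$. $\square$

## 5 Examples and extensions

### 5.1 Illustrative example

Let $\Phi(u)=\min\{u,\gamma\}$ with $0<\gamma<1$. When $\gamma(n-1)$ is an integer, merging clusters shows that (1) is equivalent to the MAC problem with $\beta=1$ and the cap $|\mathcal P|\le1+\gamma(n-1)$.

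**Proposition 9.** *For this profile, with $\delta=\min\{1/2,(1-\gamma)/\gamma\}$,*

$$\kappa_{\rm gen}=\frac1\gamma,\qquad\kappa_{\rm sym}=\min\Bigl\{2,\frac1\gamma\Bigr\},\qquad\kappa_{\rm mon}=\frac1{1-\delta+\delta^2}.$$

*Proof.* From $\gamma u\le\Phi(u)\le u$ we get $\kappa_{\rm gen}\le1/\gamma$. Equality holds at $x=0$, $z=1$, $\theta=\gamma$.

For the symmetric class, $v_{\rm sym}(1,\theta)\le2c(\theta)$: use the term $r+a+2\theta$ for $\theta\le1/2$, and $r+1$ otherwise. With (4) and Proposition 2, this gives the upper bound. For the lower bound take $x=r=a=0$, $w=\min\{1,2\gamma\}$ and $\theta=\gamma/w$. Then $\nu=1/\gamma$, and (5) forces $\kappa\ge w/\gamma$.

For the monotone lower bound take $(x,w,r,a)=(\delta\gamma,\gamma,0,\delta)$ and $\theta=1-\delta$. Then $\nu=1/\gamma$, $\Phi(x+\theta w)=\gamma$ and $c(\theta)=1-\delta+\delta^2$.

For the upper bound we may assume $x<\gamma<x+w$ and $c(0)>0$, since otherwise (5) holds with $\kappa=1$. The ratio $\nu\Phi(x+\theta w)/c(\theta)$ is at most $1$ at $\theta=0$. It is monotone until $x+\theta w=\gamma$, and nonincreasing afterwards. So it suffices to treat $x+\theta w=\gamma$, where $w\le1-x$ gives $(1-\theta)x\ge\gamma-\theta$.

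Put $Y=\nu\gamma/(r+1)$ and $\alpha=(r+a)/(r+1)$. By (4), we have $Y\le1$, $\alpha\ge Y-\theta$ and $\alpha\ge Yx/\gamma$. Using each bound on $\alpha$ in turn,

$$\frac{c(\theta)}{r+1}=\theta+(1-\theta)\alpha\ \ge\ Y\Bigl(1-\theta\min\Bigl\{1-\theta,\frac{1-\gamma}\gamma\Bigr\}\Bigr)\ \ge\ Y(1-\delta+\delta^2).\qquad\square$$

For instance, $\gamma=3/4$ gives the threshold $9/7$ for monotone costs and $4/3$ for the other two classes.

### 5.2 Arbitrary denominators

Theorem 6 gives no growth rate when $\kappa_{\rm gen}=\infty$, and it does not cover denominators whose shape changes with $n$. For any $\varphi$ as in (1), define

$$\Lambda(s,k,t)=\max\Bigl\{\frac{k-s}{t-s}\,\varphi(t),\ \max_{0\le i\le t-s}\frac{\varphi(s+i)}{i+1}\Bigr\},\qquad
\Gamma(\varphi)=\max_{\substack{1\le s<k\le t\le n\\ \varphi(k)>0}}\frac{\varphi(k)}{\Lambda(s,k,t)} .$$

The triple $(n-1,n,n)$ shows that $\Gamma(\varphi)\ge1$.

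**Theorem 10.** *For general submodular costs, (1) has a deterministic polynomial time algorithm with ratio $\Gamma(\varphi)$. For each integer $b\ge2$, every algorithm with ratio less than $\Gamma(\varphi)/b$ makes at least $b!/2-1$ queries. In particular, an algorithm with polynomially many queries has ratio $\Omega(\Gamma(\varphi)\log\log n/\log n)$.*

*Proof. Upper bound.* We combine the chain with contraction and with repeated splitting, the latter as in [11]. Put $\psi(S)=f(S)+f(V\setminus S)-f(V)$. By submodularity, $f(X)+f(Y)-f(X\cup Y)$ is nondecreasing in each of the disjoint sets $X$ and $Y$. So cutting one cluster along $S$ raises the cost by at most $\psi(S)$.

For each pair $u\ne u'$, compute a set $S_{uu'}$ that minimizes the symmetric submodular function $\psi$ among the sets separating the pair. Let $d(u,u')=\psi(S_{uu'})$. For any number $C$, the relation "$u=u'$ or $d(u,u')>C$" is an equivalence relation. As $C$ varies, at most $n$ distinct relations arise, and they can be listed from the values of $d$.

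For each relation, contract its classes and compute the chain of Lemma 1. Starting from each member of the chain, repeatedly choose two inequivalent points $u,u'$ in one cluster, and cut that cluster along $S_{uu'}$. Since $\psi(S_{uu'})\le C$, this splits no class and adds at most $C$ to the cost. Return the best partition seen, including $\{V\}$.

Let $\mathcal Q$ be optimal, with $k>1$ clusters, and consider $C=f[\mathcal Q]$. Each cluster $Q$ of $\mathcal Q$ has $\psi(Q)\le C$, so $\mathcal Q$ survives the contraction. Choose the step of the contracted chain with $s<k\le t$. By (2) and $0\le f[\mathcal P_s]\le f[\mathcal P_t]$,

$$f[\mathcal P_s]\le C,\qquad f[\mathcal P_t]\le\frac{t-s}{k-s}\,C .$$

For each $i\le t-s$, splitting $\mathcal P_s$ yields $s+i$ clusters at cost at most $(i+1)C$. The best objective value is therefore at most $C/\Lambda(s,k,t)\le\Gamma(\varphi)\,C/\varphi(k)$.

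*Lower bound.* We attach the truncated rank functions of [4, 10] to a root, in the spirit of the reduction in [2]. Let $(s,k,t)$ attain $\Gamma(\varphi)$. Put $\Lambda=\Lambda(s,k,t)$, $N=t-s$, $j=k-s$ and $m=\lfloor N/j\rfloor$. Divide $V$ into sets $O,U,W$ of sizes $s-1$, $N$ and $n-t+1$, and fix $o\in W$.

For a uniformly random $j$-subset $R$ of $U$, define monotone submodular functions on $U$ by

$$p_0(T)=\min\{m,|T|\},\qquad p_R(T)=\min\bigl\{m,\ |T\setminus R|+\min\{|T\cap R|,b-1\}\bigr\}.$$

For $*\in\{0,R\}$, with brackets denoting indicators, put

$$f_*(S)=[o\in S]\,\bigl(1+p_*(U\setminus S)\bigr)+\frac{\varphi(n)}\Lambda\,[\emptyset\ne S\cap W\ne W].$$

The first term is submodular once the membership of $o$ is fixed, and the marginal value of $o$ is nonincreasing in $S$. So it is submodular. The second term is a hyperedge cut function, which is submodular too.

Given $T$, fix $T'\subseteq T$ of size $\min\{m,|T|\}$. If $|T'\cap R|<b$, then $p_R(T)=p_0(T)$. Hence the two values differ with probability at most $\binom mb(j/N)^b\le1/b!$.

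Under $f_R$, the singletons of $O\cup R$ and the remaining set form $k$ clusters of total cost at most $b$. So the optimum is at most $b/\varphi(k)$, and it is positive.

Under $f_0$, every feasible partition has objective value at least $1/\Lambda$. This is clear if the partition splits $W$. Otherwise, let $i$ points of $U$ lie outside the cluster of $o$. There are at most $s+i$ clusters, and the cost is $1+\min\{i,m\}$. For $i\le m$ use $\varphi(s+i)\le(i+1)\Lambda$. For $i>m$ use $\varphi(t)\le(N/j)\Lambda\le(m+1)\Lambda$.

Each query, and the cost of the output, involves $p_*$ at no more than one set. As in the proof of Lemma 4, an algorithm with $q$ queries obtains a value below $1/\Lambda$ with probability at most $(q+1)/b!$, for some $R$. A ratio below $\Gamma(\varphi)/b$ requires such a value, so $q\ge b!/2-1$. $\square$

**Corollary 11.** *For $\varphi(k)=k^\alpha$ with $0<\alpha<1$, we have $\frac12n^{\alpha(1-\alpha)}\le\Gamma(\varphi)\le2n^{\alpha(1-\alpha)}$.*

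*Proof.* For the lower bound take $s=1$, $t=n$ and $k=\lceil n^{1-\alpha}\rceil$, so that $\Lambda\le2$. For the upper bound, $\varphi(k)/\Lambda\le(k/s)^\alpha$, which is at most $2$ if $k\le2s$. If $k>2s$, then $k-s>k/2$, and

$$\varphi(k)/\Lambda\le\min\{k^\alpha,\ 2(n/k)^{1-\alpha}\}\le2n^{\alpha(1-\alpha)}.\qquad\square$$

Thus, for general submodular costs, $f[\mathcal P]/|\mathcal P|$ can be minimized exactly, while the best polynomial time ratio for $f[\mathcal P]/\sqrt{|\mathcal P|}$ is $n^{1/4}$ up to a logarithmic factor.

## 6 Concluding remarks

For a fixed profile and general submodular costs, the exact tractability found in [6] extends to the convex denominators and no further. For every other profile, no subexponential oracle algorithm achieves a better constant ratio than the principal sequence. For regular profiles, the same holds asymptotically for monotone and symmetric costs once the coarsenings of Section 3 are included.

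Three questions remain. We have not determined the monotone and symmetric thresholds for irregular profiles. Theorem 10 leaves a gap of order $\log n/\log\log n$. Finally, our lower bounds concern value oracles, so they do not settle the problem for the cut function of an explicitly given graph.
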